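# The Exact Leakage of Optimal Artificial Noise in Collaborative Compressive Detection at Low Compressed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well additive artificial noise can hide a deterministic signal in a collaborative compressive detection network. Each node is, independently with probability $\alpha<1/2$, a noise injecting node. Such a node holds a local decision that is correct with probability $(1+\rho)/2$ and conditionally independent of its compressed measurement. It may draw its noise from any distribution that depends on this decision. Let $4h^2$ be the signal to noise ratio (SNR) after compression. First, we show that as $h\to0$, every design leaves the eavesdropper a Chernoff information per node of at least $(1-o(1))\Lambda(h)$, where

$$\Lambda(h)=K\,\frac{\rho\sqrt{1-2\alpha}}{\tau}\,h^2e^{-\tau^2/h^2},\qquad \tau=\arctan\frac{\alpha\rho}{\sqrt{1-2\alpha}},$$

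$$K=\tfrac32\exp\Big(-1-4\sqrt2\arctan\tfrac1{\sqrt2}\Big)\approx0.01697 .$$

Next, when $\alpha<1/3$ or $\rho=1$, we construct noise that attains this bound, including the constant $K$. Some restriction of this kind is necessary. In the same range, we find the limiting error probability of the eavesdropper and the amount of compression that a large network needs for secrecy.

## I. Introduction

In collaborative compressive detection (CCD), $N$ nodes send low dimensional projections of their observations to a fusion center (FC), which decides whether a signal is present. Kailkhura, Wimalajeewa and Varshney [1] proposed to protect such a network by letting a fraction $\alpha$ of the nodes add artificial noise. The FC knows which nodes these are, and the eavesdropper does not. They measured leakage by a deflection coefficient and showed that noise of a fixed amplitude makes it zero at every compression ratio. Measurement matrices were designed under the same type of criterion in [2].

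Zero deflection only equalizes two means. An eavesdropper who runs the likelihood ratio test is governed by the Chernoff information. Nodes that know the hypothesis and replace their data arbitrarily can make this quantity vanish if they are numerous enough, as shown for Byzantine attacks in [3]. The noise in [1] is more restricted, because it is added to a Gaussian measurement and is conditionally independent of it. This raises two questions. How small can the best such noise make the leakage? How much compression is then needed?

The closest results come from robust statistics. When the injecting nodes know the hypothesis, the eavesdropper faces Gaussian *mean-shift contamination*. Building on the Fourier method of Cai and Jin [4], Kotekal and Gao [5] found the minimax estimation rates for that model. These were extended to high dimensions in [6] and to other base distributions in [7]. In our notation, these works show that $\exp(\Theta(1/h^2))$ samples are necessary and sufficient, with the constant in the exponent undetermined. They do not treat contamination chosen from an erroneous local decision, which is a distinctive feature of [1].

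We borrow from [4], [5] the use of sinusoidal statistics and the idea of matching characteristic functions on an interval. For error free decisions, our Lemma 3 reduces to the classical interpolation formula behind the Bernstein–Boas inequality for differences [8, Ch. 11]. The new ingredients are a positive interpolation formula for erroneous decisions, and a slow modulation of both the statistic and the noise that closes the gap between the bounds.

### A. Main Contributions

All results concern a deterministic signal and the additive noise model of Section II.

- For $\alpha<1/2$ and $0<\rho\le1$, we give one statistic that extracts information $(1-o(1))\Lambda(h)$ from every design as $h\to0$.
- For $\alpha<1/3$ or $\rho=1$, we construct noise whose leakage is $(1+o(1))\Lambda(h)$. We also show that the bound is not attained when $\rho\le1/4$ and $\alpha$ is near $1/2$.
- For $\alpha<1/3$ or $\rho=1$, we show that the largest compressed SNR that can be hidden is asymptotically $4\tau^2/\log N$, and we determine the transition around it. The zero deflection design needs a compressed SNR of $O(N^{-1/5})$.

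Section II gives the model. Section III proves the lower bound, and Section IV constructs the matching noise. Section V treats the choice of compression, and Section VI concludes.

## II. Collaborative Compressive Detection with Artificial Noise

### A. Observation Model

The hypotheses $H_0$ and $H_1$ are equally likely. Under $H_j$, the nodes observe independent vectors $u_i\sim\mathcal N(js,\beta^{-1}I_P)$ and form $y_i=\Phi u_i$, where $\Phi$ is $M\times P$ of rank $M$. Let $\hat P$ be the projection onto the row space of $\Phi$, and put

$$4h^2=\beta\|\hat Ps\|_2^2 .$$

Under the $\epsilon$-stable embedding assumption of [1], this is within a factor $1\pm\epsilon$ of $c\cdot\mathrm{SNR}$, where $c=M/P$ and $\mathrm{SNR}=\beta\|s\|_2^2$.

### B. Artificial Noise Injection Model

Each node injects noise independently with probability $\alpha\in(0,1/2)$, which is how [1] models the eavesdropper's data. An injecting node holds a binary decision. Under either hypothesis, it is correct with probability $p=(1+\rho)/2$ and wrong with probability $q=(1-\rho)/2$, where $0<\rho\le1$. Given the hypothesis, the decisions are independent of each other and of the $y_i$. The likelihood ratio decision based on the discarded component $(I-\hat P)u_i$ is one example.

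The node adds to $y_i$ a fresh random vector whose law depends only on its decision. The eavesdropper sees all transmissions and knows the model and the design.

After whitening and centering, the coordinate of $y_i$ along the signal is $\mathcal N(\mp h,1)$, and the other coordinates are pure noise. The eavesdropper can always discard the other coordinates, and the designer can always leave them untouched. So the optimal design problem is scalar. A *design* is a pair of probability laws $(\nu_0,\nu_1)$ on $\mathbb R$, one for each decision. The eavesdropper sees $N$ independent samples from one of the densities

$$\begin{aligned}f_0&=\varphi*\delta_{-h}*[(1-\alpha)\delta_0+\alpha(p\nu_0+q\nu_1)],\\ f_1&=\varphi*\delta_{h}*[(1-\alpha)\delta_0+\alpha(q\nu_0+p\nu_1)],\end{aligned}\tag{1}$$

where $\varphi$ is the standard normal density. Since $\nu_j$ may have an atom at zero, any design for a smaller fraction is also a design for $\alpha$.

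### C. Binary Hypothesis Testing at the Eavesdropper

The leakage is the Chernoff information $\mathcal C=-\min_{0\le\lambda\le1}\log\int f_1^\lambda f_0^{1-\lambda}$. Its infimum over designs is $\mathcal C^*(h)$. We work with

$$\Delta=\int\frac{(f_1-f_0)^2}{f_1+f_0},\qquad\text{for which}\qquad \mathcal C\ge\frac12\int(\sqrt{f_1}-\sqrt{f_0})^2\ge\frac\Delta4.\tag{2}$$

Define $\theta\in(0,\pi/2)$ by $\sin\theta=\alpha/(1-\alpha)$, so that $\tan\tau=\rho\tan\theta$. Put

$$T=\tau/h,\qquad m(t)=pe^{-i\tau t}-qe^{i\tau t},\qquad \Gamma(t)=(1-\alpha)\sin\tau t-\alpha|m(t)| .$$

Then $m(1)=\mu e^{-i\theta}$, where $\mu=\sin\tau/\sin\theta=\rho\cos\tau/\cos\theta$. Direct computation gives

$$\Gamma(1)=0,\qquad\gamma:=\Gamma'(1)=\frac{(1-\alpha)\tau\cos^2\theta}{\cos\tau},\qquad \kappa:=\frac{\gamma}{2\alpha\mu}=\frac{\tau\cos^2\theta}{\sin2\tau},\tag{3}$$

and

$$\Lambda=K\gamma\mu\,T^{-2}e^{-T^2}.$$

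The asymptotic estimates below are for $T\to\infty$. They are uniform for $(\alpha,\rho)$ in compact subsets of $(0,\frac12)\times(0,1]$ in Section III, and of $(0,\frac13)\times(0,1]$ or $(0,\frac12)\times\{1\}$ in Sections IV-A and IV-B.

## III. Performance Analysis of the Eavesdropper

First, we describe two functions from which both the best statistic and the best noise are built.

### A. An Extremal Pair on a Strip

For real $y$, write

$$v=\tanh\frac{\pi y}2,\qquad k_0(y)=\frac{\pi}{4\sinh^2(\pi y/2)},\qquad k_1(y)=\frac{\pi}{4\cosh^2(\pi y/2)}.$$

Note that $k_1=v^2k_0$, $k_1\,dy=dv/2$ and $k_0(y+i)=-k_1(y)$. Define

$$I(A,B)=\int_{\mathbb R}(k_0A+k_1B)\,dy .$$

Let $\mathcal B$ be the class of entire functions $A(z)=\int\cos(tz)\,d\lambda_A(t)$, where $\lambda_A$ is a finite real signed measure of compact support. The next lemma is a form of the classical solution of the Dirichlet problem on a strip.

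**Lemma 1.** *Let $A,B\in\mathcal B$ with $A(0)=0$. There is an odd entire function $\psi$, real on $\mathbb R$, with each derivative bounded on every horizontal strip, such that $L=A-i\psi$ satisfies*

$$\operatorname{Re}L(y+i)=B(y),\qquad\psi'(0)=I(A,B).$$

*Proof.* Take

$$\psi(z)=\int\frac{\sin tz}{\sinh t}\,\big(d\lambda_B(t)-\cosh t\,d\lambda_A(t)\big),$$

with the integrand defined by continuity at $t=0$. The first identity follows from $\operatorname{Re}\cos t(y+i)=\cos ty\cosh t$ and $\operatorname{Im}\sin t(y+i)=\cos ty\sinh t$. The second follows from $\int d\lambda_A=0$ and the standard integrals

$$\int k_1\cos ty\,dy=\frac t{\sinh t},\qquad\int k_0(1-\cos ty)\,dy=t\coth t-1.\qquad∎$$

We also use an approximation fact. A constant plus a real even Schwartz function can be approximated by members of $\mathcal B$, uniformly together with two derivatives, by cutting off its Fourier transform. If the function vanishes at $0$, subtract from the approximant its value at $0$. The error is then at most $\delta v^2$ for any prescribed $\delta>0$, since $v^2\asymp\min(y^2,1)$.

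**Lemma 2.** *The functions*

$$A_*=-\log(1+v^2/2),\qquad B_*=\frac12\log\frac{v^2}{K(1+v^2/2)}$$

*satisfy*

$$e^{A_*}+\tfrac K2e^{2B_*}=1,\qquad\int k_0(e^{-A_*}-1)=\tfrac12,\qquad I(A_*,B_*)=\tfrac12 .$$

*Proof.* The first two identities are immediate. Put $\omega=\int_0^1(1+v^2/2)^{-1}dv=\sqrt2\arctan(1/\sqrt2)$. Integration by parts gives

$$\int_0^1\frac{A_*}{v^2}\,dv=\log\frac32-\omega,\qquad\int_0^1B_*\,dv=-\frac12\log\frac{3K}2-\omega .$$

Their sum is $I(A_*,B_*)$, and it equals $1/2$ because $K=\frac32e^{-1-4\omega}$. ∎

### B. A Statistic That Works Against Every Design

**Proposition 1.** *Fix $\sigma_0\in(0,1/2)$. There are uniformly bounded functions $\ell_T$ such that, for all large $T$ and every design,*

$$e^{T^2/2}\int\ell_T(f_1-f_0)-K\mu\int\ell_T^2(f_1+f_0)\ \ge\ 2\sigma_0\gamma T^{-2}.\tag{4}$$

*Proof.* **Step 1: the envelope.** The function $\Theta(z)=i\tanh\frac{\pi(z-i)}4$ is holomorphic and bounded on $-\frac12\le\operatorname{Im}z\le2$. It satisfies $\Theta(0)=1$, $\Theta'(0)=i\pi/2$ and $\Theta(i)=0$. For real $y$,

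$$|\Theta(y)|=1,\qquad|\Theta(y+i)|=\frac{|v|}{1+\sqrt{1-v^2}},\qquad\int k_1\log|\Theta(y+i)|\,dy=-\frac\pi2 .$$

For $0<\delta<1$, the function

$$\tilde B=B_*+\frac12\log\frac{v^2}{v^2+\delta}-2\log|\Theta(y+i)|$$

is a constant plus an even Schwartz function, because the singularities at $0$ cancel. Choose $A,B\in\mathcal B$ with

$$A_*-3\delta v^2\le A\le A_*-\delta v^2,\qquad\tilde B-\delta\le B\le\tilde B.$$

Take $L$ from Lemma 1 and put $E=\Theta^2e^L$. This function is bounded on $-\frac12\le\operatorname{Im}z\le2$, so each of its derivatives is bounded on $0\le\operatorname{Im}z\le1$. It has a double zero at $i$. Moreover,

$$E(-y)=\overline{E(y)},\qquad E(0)=1,\qquad E'(0)=-i\sigma,\quad\text{where }\sigma=I(A,B)-\pi .$$

By dominated convergence, $\sigma\to I(A_*,B_*)=1/2$ as $\delta\to0$. Fix $\delta$ with $\sigma>\sigma_0$. Lemma 2 and $e^{A_*}\ge2/3$ give

$$|E(y)|+\tfrac K2|E(y+i)|^2\le1-\delta v^2/3 .\tag{5}$$

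**Step 2: Gaussian smoothing.** Let $G$ be standard normal, and define

$$\ell_T(x)=-\operatorname{Im}\big[e^{-iTx}E(x/T+i)\big],$$

$$F(x)=e^{T^2/2}\,\mathbb E\,\ell_T(x+G),\qquad V(x)=K\mu\,\mathbb E\,\ell_T(x+G)^2 .$$

Write $y=x/T$ and $r=|v|T^{-2}+T^{-3}$. Since $\varphi(z)e^{-iTz}=e^{-T^2/2}\varphi(z+iT)$, a shift of contour gives

$$F(x)=-\operatorname{Im}\big[e^{-iTx}\,\mathbb E\,E(y+G/T)\big].$$

Let $b_T=1+E''(0)/(2T^2)$, which is real, and let $t_T=1+\sigma/T^2$. The functions $E''-E''(0)E$ and $E'+i\sigma E$ are bounded and Lipschitz, and they vanish at $0$. Hence they are $O(|v|)$. Taylor's formula now gives, uniformly in $x$,

$$F(x\pm h)=-b_T\operatorname{Im}\big[e^{-iTx}E(y)\,e^{\mp i\tau t_T}\big]+O(r).\tag{6}$$

Next,

$$\ell_T(x)^2=\tfrac12|E(y+i)|^2-\tfrac12\operatorname{Re}\big[e^{-2iTx}E(y+i)^2\big].$$

The Gaussian average of the second term is $O(T^{-3})$, by three integrations by parts. The first term has bounded derivatives in $y$ and vanishes to fourth order at $0$. Since $\mu=b_T|m(t_T)|+O(T^{-2})$, we obtain

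$$V(x\pm h)=b_T|m(t_T)|\,\tfrac K2|E(y+i)|^2+O(r).\tag{7}$$

**Step 3: the two kinds of nodes.** By (5)–(7), for every noise value $x$ and either choice of signs,

$$\begin{aligned}&|pF(x\pm h)-qF(x\mp h)|+pV(x\pm h)+qV(x\mp h)\\&\qquad\le b_T|m(t_T)|(1-\delta v^2/3)+O(r)\ \le\ b_T|m(t_T)|+O(T^{-3}).\end{aligned}$$

In the last step, the negative term in $v^2$ absorbs $O(|v|T^{-2})$ up to $O(T^{-4})$. Integrating against $\nu_0$ and $\nu_1$, the injecting nodes contribute at least $-2\alpha b_T|m(t_T)|-O(T^{-3})$ to the left side of (4).

By (6) and (7) at $x=0$, the other nodes contribute $2(1-\alpha)b_T\sin(\tau t_T)+O(T^{-3})$. By (3), the total is at least

$$2b_T\Gamma(t_T)-O(T^{-3})=2\sigma\gamma T^{-2}-O(T^{-3}).\qquad∎$$

**Theorem 1.** *For $0<\alpha<1/2$ and $0<\rho\le1$, we have $\mathcal C^*(h)\ge(1-o(1))\Lambda(h)$ as $h\to0$.*

*Proof.* Maximizing pointwise over the value of $\ell_T$ shows that the left side of (4) is at most $e^{T^2}\Delta/(4K\mu)$. Hence $\Delta/4\ge2\sigma_0\Lambda$ for every design. Apply (2) and let $\sigma_0\uparrow1/2$. ∎

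## IV. Optimal Artificial Noise Design

We first find a noise law that removes all information below frequency $T$. We then modulate it to minimize what remains just above $T$.

### A. A Lattice Noise Law

**Lemma 3.** *Suppose that $\alpha<1/3$ or $\rho=1$. There is a probability distribution $(c_w)$ on the lattice $\frac\pi2+\theta+2\pi\mathbb Z$ with*

$$w^2c_w=4\kappa+O(1/|w|)$$

*and with the following property. If $a(t)=\sum c_we^{itw}$, then*

$$d(t)=(1-\alpha)\sin\tau t-\alpha\operatorname{Im}[a(t)m(t)]$$

*vanishes on $[-1,1]$. Moreover, $d'$ and $d''$ are bounded off the integers, and $d'(1+)=2\gamma$.*

*Proof.* **Step 1: solving $d=0$.** Let $\zeta=ie^{i\theta}$. For $t\in[0,1]$ put $u=2t-1$. Expanding the product gives

$$\operatorname{Im}[\zeta m(t)m(1-t)]=\rho\mu D(u),\qquad D=1-\epsilon n,$$

where

$$n(u)=\frac{\cos\tau u-\cos\tau}{1-\cos\tau}\in[0,1],\qquad \epsilon=\frac{\cos^2\tau-\cos^2\theta}{2\cos\tau(1+\cos\tau)}\in\Big[0,\frac{\sin^2\theta}4\Big].$$

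Define $a$ on $[0,1]$ by

$$1+a(t)\sin\theta=R(t)\overline{m(t)},\qquad R(t)=\frac{\operatorname{Im}[(\zeta-1)m(1-t)]}{\rho\mu D(u)} .\tag{8}$$

Since $R$ is real, $d=-(1-\alpha)\operatorname{Im}[(1+a\sin\theta)m]=0$ on $[0,1]$. Also $a(0)=1$. Cramer's rule gives

$$R(t)\,\zeta m(t)-R(1-t)\,\overline{m(1-t)}=\zeta-1,$$

which says that $a(1-t)=\zeta\overline{a(t)}$. In particular $a(1)=\zeta$, so $a$ extends continuously to $\mathbb R$ by $a(t+1)=\zeta a(t)$.

We have $a'(1-)=-\zeta\overline{a'(0+)}$, $a'(1+)=\zeta a'(0+)$ and $\zeta m(1)=i\mu$. Therefore

$$d'(1\pm)=\gamma\mp\alpha\mu\operatorname{Re}a'(0+).$$

Since $d'(1-)=0$, it follows that $\operatorname{Re}a'(0+)=-2\kappa$ and $d'(1+)=2\gamma$.

For $w$ in the lattice, let $c_w=\int_0^1a(t)e^{-itw}dt$. These numbers are real by the symmetry of $a$. Two integrations by parts give

$$w^2c_w=4\kappa-\int_0^1a''(t)e^{-itw}dt=4\kappa+O(1/|w|).\tag{9}$$

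So the Fourier series $\sum c_we^{itw}$ converges absolutely to $a$. Thus $\sum c_w=1$ and $d$ is odd. It remains to prove that $c_w\ge0$.

**Step 2: positivity for $\rho=1$.** Here $\tau=\theta$ and $D=1$, and (8) shows that $a''=2i\theta a'$. Then (9) gives $w(w-2\theta)c_w=4\kappa$. No lattice point lies in $[0,2\theta]$, so $c_w>0$.

**Step 3: positivity for $\alpha<1/3$.** Now $\tau\le\theta<\pi/6$ and $\epsilon\le1/16$. Put $\chi=\pi/4+\theta/2$, $C=\cos\chi$ and $S=\sin\chi$. Then $C\ge1/2$ and $S^2\le3/4\le\cos^2\theta$.

Write $e^{-i\chi}a(t)=X(u)+iY(u)$. By Step 1, $X$ is even, $Y$ is odd, and

$$X(1)=C,\qquad Y(1)=S,\qquad CX'(1)+SY'(1)=\kappa.$$

By (8), $aD$ is a linear combination of $1$, $\cos\tau u$ and $\sin\tau u$. Hence, for some real $b$,

$$X=C+\frac{bn}D,\qquad Y=\frac{S\sin\tau u}{D\sin\tau}.$$

Differentiating $Y$ and then solving for $X'(1)$ gives

$$Y'(0)=\frac{2\kappa S\cos\tau}{(1-\epsilon)\cos^2\theta},\qquad Y'(1)=\kappa S\Big(1+\frac{\cos^2\tau}{\cos^2\theta}\Big),$$

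$$-X'(1)=\frac\kappa C\Big(\frac{S^2\cos^2\tau}{\cos^2\theta}-C^2\Big)\in\Big(0,\ \frac32\kappa\cos^2\tau\Big].$$

In particular $b>0$.

On $[0,1]$ we have $n'^2/|n''|\le(1+\cos\tau)/\cos\tau<3$, and so $2\epsilon n'^2\le D|n''|$. This has two consequences.

First, $-X''/b=|n''|/D^2-2\epsilon n'^2/D^3$ is nonnegative. It is also nonincreasing, because $|n''|/D^2$ decreases and $n'^2/D^3$ increases.

Second, $Y$ is concave. Indeed, with $g=\sin\tau u$,

$$(g/D)''=g''/D-2g'D'/D^2-g(DD''-2D'^2)/D^3\le0 .$$

Using $\tau\cos^2\tau\le\sin\tau$ and $\frac{32}{15}\cos\tau-\cos^2\tau\le\frac{17}{15}$, we get

$$|X''(0)|=\frac{\tau|X'(1)|}{(1-\epsilon)^2\sin\tau}\le\frac32\Big(\frac{16}{15}\Big)^2\kappa<1.71\kappa,$$

$$\int_0^1|Y''|=Y'(0)-Y'(1)\le\kappa S\Big(\frac{17}{15}\cdot\frac43-1\Big)<0.45\kappa .$$

Write $w/2=\varpi=\chi+k\pi$. Then

$$c_w=(-1)^k\int_0^1(X\cos\varpi u+Y\sin\varpi u)\,du,$$

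$$\varpi^2c_w=\kappa-(-1)^k\int_0^1(X''\cos\varpi u+Y''\sin\varpi u)\,du .$$

By the second mean value theorem, $|\int_0^1X''\cos\varpi u\,du|\le1.71\kappa/|\varpi|$. There are three cases.

- If $k=0$, the first formula has a positive integrand.
- If $k=-1$, then $2\pi/3\le|\varpi|<\pi$. The $Y''$ term contributes a nonnegative amount, and $1.71/|\varpi|<1$.
- Otherwise $|\varpi|\ge5\pi/4$, and $1.71/|\varpi|+0.45<1$.

In each case $c_w>0$. ∎

### B. Modulating the Lattice

**Proposition 2.** *Suppose that $\alpha<1/3$ or $\rho=1$, and fix $\varepsilon>0$. For small $h$ there are designs with bounded noise second moment such that*

$$\Delta\le4(1+\varepsilon)\Lambda(h),\qquad\sup_x\frac{|f_1-f_0|}{f_1+f_0}\to0\quad(h\to0).$$

*Proof.* Steps 1–5 build a design that uses slightly less than the fraction $\alpha$. Step 6 spends the remainder.

**Step 1: the modulation.** For $\delta>0$, choose $A,B_1\in\mathcal B$ with

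$$|A-A_*|\le\delta v^2,\qquad\Big|B_1-\frac12\log\frac{v^2+\delta}{K(1+v^2/2)}\Big|\le\delta .$$

Put $B=B_1-I(A,B_1)$, and take $\psi$ and $L$ from Lemma 1. Since $\int k_1=1$, we have $\psi'(0)=0$. By Lemma 2 and dominated convergence, as $\delta\to0$,

$$\eta:=1-\int k_0(e^{-A}-1)\to\frac12,\qquad \mathcal J:=\int k_1(v^2+\delta)e^{A-2B}\to eK .\tag{10}$$

Keep $\delta$ fixed for now. Define

$$W(y)=\pi y^2k_0(y)e^{-A(y)},\qquad\xi(u)=\frac{u-\psi(u/T^2)}T .$$

The function $W$ is even and positive on $\mathbb R$, with $W(0)=1$. It is holomorphic and exponentially decaying on $|\operatorname{Im}y|\le3/2$. The main part of the noise is

$$\nu^{\rm a}=\sum_wc_wW(w/T^2)\,\delta_{\xi(w)} .$$

Since $\int(k_0-1/(\pi y^2))\,dy=-1$, we have $\int(W-1)y^{-2}dy=-\pi\eta$. A Riemann sum and (9) give the total mass

$$\|\nu^{\rm a}\|=1-(2\kappa\eta+o(1))T^{-2}.\tag{11}$$

Similarly, the second and fourth moments of $\nu^{\rm a}$ are $O(1)$ and $O(T^2)$.

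**Step 2: a small correction.** Let $^\vee$ denote reflection about zero, and put $\mathsf M=p\delta_{-h}-q\delta_h$. For a finite positive measure $\nu$, substitute $(\nu_0,\nu_1)=(\nu,\nu^\vee)$ in (1), postponing normalization. Then $f_1-f_0=\varphi*\Sigma[\nu]$, where

$$\Sigma[\nu]=(1-\alpha)(\delta_h-\delta_{-h})-\alpha\big(\mathsf M*\nu-(\mathsf M*\nu)^\vee\big).$$

The corresponding measure for the unmodulated lattice is

$$\Sigma_0=(1-\alpha)(\delta_\tau-\delta_{-\tau})-\alpha(\Pi-\Pi^\vee),\qquad\Pi=\sum_w c_w(p\delta_{w-\tau}-q\delta_{w+\tau}).$$

It satisfies $\int e^{itu}d\Sigma_0(u)=2i\,d(t)$. Let $\Sigma_1$ be the image of $W(u/T^2)\,d\Sigma_0(u)$ under $\xi$. The difference $\mathcal E=\Sigma[\nu^{\rm a}]-\Sigma_1$ is odd, and we now cancel it at frequencies up to $2T$.

Fix a real even Schwartz function $g$ whose Fourier transform equals $1$ on $[-2,2]$, and put $g_T(x)=Tg(Tx)$. Since $W'(0)=\psi'(0)=0$, at $y=w/T^2$ we have

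$$|W(y\pm\tau/T^2)-W(y)|+T|\xi(w\pm\tau)-\xi(w)\mp h|=O\big(T^{-2}\min(|y|,1)\big).$$

For the two atoms of weight $1-\alpha$, the same quantity, with $w=0$, is $O(T^{-4})$. Pairing the atoms of $\Sigma[\nu^{\rm a}]$ with those of $\Sigma_1$ and using $c_w=O(w^{-2})$, we get

$$\|g_T*\mathcal E\|_1=O(T^{-4}\log T).$$

The convolution inverse $\mathsf M^{-1}=p^{-1}\sum_{j\ge0}(q/p)^j\delta_{(2j+1)h}$ is a *positive* measure of mass $1/\rho$. Define

$$\nu^{\rm b}=\alpha^{-1}\mathsf M^{-1}*\Big[(g_T*\mathcal E)_++\frac{T^{-3}}{1+x^4}\Big],\qquad\nu=\nu^{\rm a}+\nu^{\rm b}.$$

The measure $\nu^{\rm b}$ is positive, with mass $O(T^{-3})$ and bounded second moment. Because $g_T*\mathcal E$ is odd,

$$f_1-f_0=\varphi*\Sigma_1+(\varphi-\varphi*g_T)*\mathcal E .\tag{12}$$

The Fourier transform of $\varphi-\varphi*g_T$ vanishes on $[-2T,2T]$. It and its first four derivatives have $L^1$ norm $O(e^{-3T^2/2})$. Also $\int(1+x^4)\,d|\mathcal E|=O(T^2)$. Hence

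$$|(\varphi-\varphi*g_T)*\mathcal E|(x)=O\Big(\frac{e^{-T^2}}{1+x^4}\Big),\qquad (f_1+f_0)(x)\gtrsim\frac{T^{-3}}{1+x^4}.\tag{13}$$

The second bound comes from the term $j=0$ in $\nu^{\rm b}$.

**Step 3: the main term of $f_1-f_0$.** Fix $x$ and put $H(u)=\varphi(x-\xi(u))W(u/T^2)$. This function is real on $\mathbb R$, and it is holomorphic and exponentially decaying on $|\operatorname{Im}u|\le T^2$. Fourier inversion, the vanishing of $d$ on $[-1,1]$, and a shift of contour give

$$(\varphi*\Sigma_1)(x)=\int H\,d\Sigma_0=\frac2\pi\operatorname{Im}\int_{\mathbb R+iT^2}H(u)\int_1^\infty d(t)e^{itu}\,dt\,du .$$

By Lemma 3, the distributional second derivative of $d\cdot1_{[1,\infty)}$ consists of $2\gamma\delta_1$, a bounded density, and bounded atoms at $2,3,\dots$. So on this contour the inner integral equals

$$-2\gamma u^{-2}e^{iu}\big(1+O(T^{-2})\big).$$

Parametrize $x=Ty-\psi(y)/T$. For large $T$ this is a bijection of $\mathbb R$, with $dx=T(1+O(T^{-2}))\,dy$. On the contour write $u=T^2y'$, where $y'=y+z/T+i$ and $z$ is real. Then

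$$\varphi(x-\xi(u))\,e^{iu}=e^{-T^2/2}e^{iTx}e^{i\psi(y')}\,\varphi\Big(z-\frac{\psi(y')-\psi(y)}T\Big),$$

$$W(y')\,y'^{-2}e^{i\psi(y')}=-\pi J(y+z/T),\qquad\text{where }J(y)=k_1(y)e^{-L(y+i)} .$$

We have $\psi(y')-\psi(y)=O(1+|z|/T)$. Also $J'/J$ is bounded and $|J|=k_1e^{-B}$. Integrating over $z$ therefore gives, uniformly in $x$,

$$(\varphi*\Sigma_1)(x)=4\gamma T^{-3}e^{-T^2/2}\Big(\operatorname{Im}\big[e^{iTx}J(y)\big]+O\big(k_1(y)/T\big)\Big).\tag{14}$$

**Step 4: a lower bound on $f_1+f_0$.** Let $U=k_1e^{-A}/(v^2+\delta)$. Then $U\le k_0e^{-A}$, $U\asymp k_1$, and $\log U$ is Lipschitz. The atoms of $\nu^{\rm a}$ have spacing $(1+o(1))2\pi/T$. By (9), those with $|w|\ge\sqrt T$ have mass at least

$$(1-o(1))\,4\pi\kappa T^{-4}U(w/T^2).$$

The other atoms occupy an interval of length $O(T^{-1/2})$. A Riemann sum over the atoms within distance $\sqrt T$ of $x$ gives, uniformly in $x$,

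$$(\varphi*\nu^{\rm a})(x\pm h)\ge(1-o(1))\,2\kappa T^{-3}U(y).$$

The reflected measure obeys the same bound. Since $4\alpha\kappa=2\gamma/\mu$,

$$(f_1+f_0)(x)\ge(1-o(1))\frac{2\gamma}\mu T^{-3}U(y).\tag{15}$$

**Step 5: the leakage.** By (12)–(15), $|f_1-f_0|/(f_1+f_0)=O(e^{-T^2/2})$ uniformly. By (13), the last term of (12) changes $\sqrt\Delta$ by only $O(T^{3/2}e^{-T^2})$.

In (14), the phase is $Tx=T^2y-\psi(y)$. By the Riemann–Lebesgue lemma,

$$\int\frac{(\operatorname{Im}[e^{iTx}J])^2}{U}\,dy\to\frac12\int\frac{|J|^2}U\,dy=\frac{\mathcal J}2 .$$

Consequently,

$$\Delta\le(4+o(1))\,\mathcal J\gamma\mu\,T^{-2}e^{-T^2}.\tag{16}$$

Now divide $f_0$ and $f_1$ by their common mass, which is $1+O(T^{-2})$. The result is a valid design that satisfies (16). By (11), its injecting fraction $\alpha'$ obeys

$$\frac{\alpha'}{1-\alpha'}=\|\nu\|\sin\theta=\big(1-(2\kappa\eta+o(1))T^{-2}\big)\sin\theta .\tag{17}$$

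**Step 6: spending the remainder.** Differentiating $\tan\tau=\rho\tan\theta$ at fixed $\rho$ gives $d\log\sin\theta=2\kappa\,d\log\tau$. Fix $0<\eta'<\eta$. Run Steps 1–5 with the same $h$ and $\rho$, but with the slightly larger nominal fraction that corresponds to $\tau(1+\eta'/T^2)$. For small $h$ this fraction is still covered by Lemma 3, and all estimates are locally uniform in it.

By (17), the fraction actually used is then less than $\alpha$. In (16), $T^2$ increases by $2\eta'+o(1)$. Hence

$$\Delta\le(4+o(1))\,(\mathcal J/K)\,e^{-2\eta'}\Lambda(h).$$

By (10), the factor $(\mathcal J/K)e^{-2\eta'}$ is below $1+\varepsilon$ when $\delta$ is small and $\eta'$ is close to $\eta$. ∎

**Theorem 2.** *Suppose that $0<\alpha<1/3$ and $0<\rho\le1$, or that $0<\alpha<1/2$ and $\rho=1$. Then, as $h\to0$,*

$$\mathcal C^*(h)=(1+o(1))\,K\,\frac{\rho\sqrt{1-2\alpha}}\tau\,h^2e^{-\tau^2/h^2}.$$

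*Proof.* For the designs of Proposition 2, write $f_1=\bar f(1+\varrho)$ and $f_0=\bar f(1-\varrho)$. Then $\sup|\varrho|\to0$, $\int\bar f\varrho=0$ and $\int\bar f\varrho^2=\Delta/2$. Taylor's formula gives, uniformly in $\lambda\in[0,1]$,

$$\int f_1^\lambda f_0^{1-\lambda}=1-\lambda(1-\lambda)\Delta+o(\Delta).$$

Thus $\mathcal C=(1+o(1))\Delta/4$. Let $\varepsilon\to0$ and combine with Theorem 1. ∎

### C. Is a Restriction on the Fraction Necessary?

We do not claim that $1/3$ is the exact boundary. However, the formula cannot extend to all $\alpha<1/2$.

**Proposition 3.** *Let $\rho\le1/4$, and let $\alpha<1/2$ be so close to $1/2$ that $\tau>4\rho$. Then $\mathcal C^*(h)/\Lambda(h)\to\infty$ as $h\to0$.*

*Proof.* Put $\Omega=4\rho/h$. Let $F$ be the odd function with

$$F'(x)=\frac\Omega{2\pi}\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2 .$$

It is increasing and of exponential type $\Omega$, with $|F|\le1/2$ and $F(h)-F(-h)\ge1.17\rho$. Bernstein's inequality [8] states that $\|F^{(j)}\|_\infty\le\Omega^j\|F\|_\infty$. Hence $\ell=\sum_j(-1/2)^jF^{(2j)}/j!$ satisfies $\varphi*\ell=F$ and $\|\ell\|_\infty\le\frac12e^{\Omega^2/2}$.

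By monotonicity, both $qF(x+h)-pF(x-h)$ and $pF(x+h)-qF(x-h)$ are at least $-\rho/2$. So every design has

$$\int\ell(f_1-f_0)\ge1.17(1-\alpha)\rho-\alpha\rho\ge0.08\rho.$$

The Cauchy–Schwarz inequality gives $\Delta\gtrsim e^{-16\rho^2/h^2}$, and (2) completes the proof. ∎

## V. System Design with Secrecy Guarantees

Let $P_{EV}$ be the eavesdropper's minimum error probability. We fix a level $P_*\in(0,1/2)$ and require $P_{EV}\ge P_*$.

### A. How Much Does Zero Deflection Hide?

The design recommended in [1] adds $0$ or $\pm$ a fixed multiple of $s$, with fixed probabilities.

**Proposition 4.** *For any such design with $\alpha<1/2$, we have $\mathcal C\gtrsim h^{10}$ as $h\to0$. In this regime, $P_{EV}\ge P_*$ requires $h^2=O(N^{-1/5})$.*

*Proof.* Here $f_j$ is the density of $G+hZ_j$, where $Z_j$ has a fixed law with at most three atoms. The two laws differ, since they put mass above $1/2$ at $-1$ and $+1$, respectively. They have at most six atoms together, so their moments differ at some order $k\le5$.

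The Hermite polynomial $\mathrm{He}_k$ has mean $h^k\,\mathbb EZ_j^k$ and bounded second moment under $f_j$. By Cauchy–Schwarz, $\Delta\gtrsim h^{2k}$. Now use (2) and $P_{EV}\le\frac12e^{-N\mathcal C}$. ∎

### B. How Much Compression Is Needed?

Let $P^*_{EV}(N,h)$ be the supremum of $P_{EV}$ over all designs, and let $h_N=\sup\{h:P^*_{EV}(N,h)\ge P_*\}$. The next theorem solves the design problem for large networks. Here $Q$ is the standard normal tail function.

**Theorem 3.** *Let $(\alpha,\rho)$ be as in Theorem 2. If $N\to\infty$ and $N\Lambda(h)\to x\in(0,\infty)$, then*

$$P^*_{EV}(N,h)\to Q(\sqrt{2x}).$$

*Consequently, the largest compressed SNR that can be hidden is*

$$4h_N^2=\frac{4\tau^2}{\log N-\log\log N+\log\dfrac{2K\rho\tau\sqrt{1-2\alpha}}{Q^{-1}(P_*)^2}+o(1)} .$$

*At any $h\sim h_N$, the FC has error probability $\exp(-\Omega(N/\log N))$.*

*Proof.* For the designs of Proposition 2, the log likelihood ratio of one sample is $2\varrho+O(|\varrho|^3)$, which is uniformly small. Its mean is $\pm(1+o(1))\Delta$ and its variance is $(2+o(1))\Delta$. By Proposition 2 and the proof of Theorem 1, $N\Delta$ stays between positive constants. The Lindeberg theorem gives

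$$P_{EV}=Q\big(\sqrt{N\Delta/2}\big)+o(1)\ge Q\big(\sqrt{2(1+\varepsilon)x}\big)-o(1).$$

Conversely, take any design. Let the eavesdropper apply $\ell_T$ to each sample and add an independent $\mathcal N(0,T^{-3})$ variable. Denote the resulting mean and variance under $H_j$ by $e_j$ and $s_j^2$. The added variance costs only $O(T^{-3})$ in (4). So for any $\sigma_0\in(0,1/2)$ and large $T$,

$$e^{T^2/2}(e_1-e_0)\ge K\mu(s_0^2+s_1^2)+2\sigma_0\gamma T^{-2}.$$

The inequality of arithmetic and geometric means gives $e_1-e_0\ge2\sqrt{\sigma_0\Lambda}\,(s_0+s_1)$.

Compare the sample average with $(s_1e_0+s_0e_1)/(s_0+s_1)$. The third moments are bounded and $s_j^2\ge T^{-3}$. By the Berry–Esseen theorem, both error probabilities are at most

$$Q\big(2\sqrt{\sigma_0N\Lambda}\big)+O(T^{9/2}N^{-1/2}),$$

uniformly over designs. Since $T^2\sim\log N$, letting $\varepsilon\to0$ and $\sigma_0\uparrow1/2$ proves the first claim.

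Next, $P^*_{EV}$ is nonincreasing in $h$. Indeed, for $0<b<1$, the map $X\mapsto bX+\sqrt{1-b^2}\,G$ turns a sample from a design at $h$ into a sample from a design at $bh$. It follows that $N\Lambda(h_N)\to Q^{-1}(P_*)^2/2$. Taking logarithms gives the formula for $h_N$.

Finally, the FC can use only the nodes that inject no noise. Its error probability is then at most $\frac12\big(\alpha+(1-\alpha)e^{-h^2/2}\big)^N$. ∎

As an illustration, take $\alpha=0.3$, the value used in the examples of [1]. If local decisions are correct with probability $0.9$, the threshold is asymptotically about $0.526/\log N$. With error free decisions it is about $0.785/\log N$. At a fixed SNR, compression is therefore necessary for secrecy in this model. With optimal noise, the compression ratio has to fall only as $1/\log N$.

## VI. Conclusion and Future Work

We determined how far conditionally independent additive noise can reduce the leakage of a deterministic signal in CCD at low compressed SNR. The lower bound holds for every $\alpha<1/2$. It is attained, with its leading constant, when $\alpha<1/3$ or the local decisions are error free. In that range it also gives the limiting error probability of the eavesdropper and a sharp compression threshold.

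Proposition 3 shows that a different regime appears when decisions are poor and $\alpha$ is near $1/2$. Its boundary and its exponent remain open. Exact asymptotics for asymmetric local decisions and for the random signals of [1] are also left for future work.

## References

[1] B. Kailkhura, T. Wimalajeewa, and P. K. Varshney, "Collaborative compressive detection with physical layer secrecy constraints," arXiv:1502.05370, 2015.

[2] B. Kailkhura, S. Liu, T. Wimalajeewa, and P. K. Varshney, "Measurement matrix design for compressive detection with secrecy guarantees," arXiv:1506.00238, 2015.

[3] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, no. 1, 2009.

[4] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, no. 1, 2010.

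[5] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

[6] I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," arXiv:2502.14772, 2025.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130, 2026.

[8] R. P. Boas, *Entire Functions*. New York: Academic Press, 1954.
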